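# UNIQUENESS SETS FOR MAX–MIN FORMULAS AND DEGENERATE ELLIPTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujita and Ishii characterized the uniqueness sets of the minimization formulas of deterministic control by a density condition. We study the max–min formula generated by an arbitrary family of functions, with no convexity or compactness assumption. A subset of the region of minimization is a uniqueness set if and only if it is dense in a canonical boundary. We also identify exactly the families for which density in the region itself describes all uniqueness sets. In both cases we determine the minimal uniqueness sets. We apply this to convex, and some nonconvex, degenerate elliptic equations on the torus, at the critical level and under a continuity condition. There we characterize the sets on which it suffices to compare subsolutions with lower semicontinuous generalized solutions. For degenerate viscous Hamilton–Jacobi equations with Lipschitz data and a convex Hamiltonian of superlinear power growth, a subset of the Aubry set determines the viscosity solutions if and only if it is dense in the quotient Aubry set.

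## 1. Introduction

The subject of this paper is the max–min formula

$$\mathrm I_A(f)(x)=\sup_{w\in\mathcal W}\ \inf_{y\in A}\big(w(x)-w(y)+f(y)\big)\quad\text{for }x\in\Omega. \tag{1.1}$$

Here Ω is a set, $A\subset\Omega$, $f$ is a function on $A$, and $\mathcal W$ is a nonempty family of real-valued functions on Ω that is stable under addition of constants. Equivalently, $\mathrm I_A(f)$ is the supremum of those $w\in\mathcal W$ which satisfy $w\le f$ on $A$. In applications $\mathcal W$ is the set of subsolutions of an equation, and (1.1) is Perron's formula.

If $d$ is a real-valued quasi-pseudo metric and $\mathcal W=\{w: w(x)-w(y)\le d(x,y)\text{ for all }x,y\}$, then (1.1) becomes the formula of deterministic control,

$$\inf_{y\in A}\big(d(x,y)+f(y)\big). \tag{1.2}$$

In stochastic control the subsolutions form a convex set, but the minimum of two subsolutions need not be a subsolution, so (1.2) is not available. In games convexity is lost too.

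Following Fujita and Ishii [10], we call $D\subset\Omega$ a *uniqueness set* for $A$ if $u=\mathrm I_A(u)$ implies $u=\mathrm I_D(u)$. For (1.2), they proved that this happens exactly when $A$ lies in the closure of $D$ for the pseudo metric $\lambda(x,y)=d(x,y)+d(y,x)$. They deduced that a minimal uniqueness set exists exactly when the isolated points of the metric quotient of $A$ are dense in it [10, Theorem 2.8 and Corollary 2.12]. For convex coercive first-order equations on the torus, $A$ is the Aubry set; see [9].

For stochastic problems, several sets are known to determine the solutions. Akian and Gaubert [1] obtained the critical nodes, for convex monotone homogeneous maps on a finite state space. Mitake and Tran [16, Theorem 4.1 and Corollary 4.2] obtained the projected Mather set, for the possibly degenerate equation

$$-\operatorname{tr}\big(a(x)D^2u\big)+H(x,Du)=0\quad\text{in }\mathbb T^n; \tag{1.3}$$

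see also Chen and Zhu [6]. Ghoussoub [12] describes an Aubry set of measures with the same property for convex operators. These are sufficient conditions. We know of no earlier necessary and sufficient condition for (1.3).

We prove the following.

* For every family $\mathcal W$, a set $D\subset A$ is a uniqueness set if and only if it is dense in a boundary $\partial A$, which may contain points at infinity (Theorem 2.4).
* The criterion "$A$ lies in the closure of $D$" holds for all $A$ and $D$, in some topology, if and only if $\mathcal W$ satisfies a mixing condition (Theorem 2.5). Convex families and families stable under minimum satisfy it, so the theorem of [10] is a special case. Corollary 2.7 gives the minimal sets in both situations.
* For fully nonlinear equations satisfying (F1)–(F3) below, we characterize the uniqueness sets by means of an Aubry set (Theorem 2.12) and, for convex equations, by means of Mather measures (Theorem 2.13). No coercivity or nondegeneracy is assumed, but solutions are understood in a generalized, lower semicontinuous sense.
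* For (1.3), under hypotheses that include those of [16, Section 4], the generalized solutions are the usual ones. A subset of the Aubry set, in particular of the Mather set, determines them if and only if it is λ-dense in the Aubry set (Corollary 2.14).

For $D\subset A$, being a uniqueness set means exactly that solutions which agree on $D$ coincide. For other sets $D$ it is in general a stronger property, and our results on equations concern this stronger property.

Several of our tools have precedents. The boundary $\partial A$ is an analogue of the Shilov boundary, and for convex families on compact spaces Theorem 2.5 is close in spirit to Bauer's theory [4]. We obtain extreme elements as minimal elements, as is done for finite-dimensional max-plus cones in [5, 11]; see [2, 17] for infinite-dimensional theories. The construction of a strict subsolution as a series follows [9]. The smoothing lemma combines sup-convolution, as in [13], with Krylov's shaking of coefficients [15]. The use of a minimax theorem to produce Mather measures is as in [14], and the Lipschitz estimate adapts an argument of [3].

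Section 2 contains the results and their proofs. Section 3 gives examples, which also show that the restrictions above are needed.

## 2. Main results

Let Ω and $\mathcal W$ be as in (1.1), and let $A\subset\Omega$ be nonempty. We allow $f$ to take the value $+\infty$. Let $\mathcal S^-$ be the set of pointwise suprema $u:\Omega\to(-\infty,\infty]$ of nonempty subfamilies of $\mathcal W$. For $u\in\mathcal S^-$ and $B\subset\Omega$ we have $u\le \mathrm I_B(u)$ on Ω, with equality on $B$. Put

$$\mathcal S(A)=\{u\in\mathcal S^-:u=\mathrm I_A(u)\}.$$

The function $\mathrm I_B(f)$ increases with $f$, decreases as $B$ grows, and is at most $f$ on $B$. Hence $\mathrm I_A(f)\in\mathcal S(A)$ unless $\mathrm I_A(f)\equiv-\infty$, and $\mathcal S(B)\subset\mathcal S(A)$ for $B\subset A$.

A set $D\subset\Omega$ is a uniqueness set for $A$ when $\mathcal S(A)\subset\mathcal S(D)$. This says that, for $w\in\mathcal W$ and $u\in\mathcal S(A)$,

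$$w\le u\ \text{ on }D\quad\Longrightarrow\quad w\le u\ \text{ on }\Omega. \tag{2.1}$$

**Proposition 2.1.** *For $D\subset A$ the following are equivalent.*

(1) *$D$ is a uniqueness set for $A$.*

(2) *If $u,v\in\mathcal S(A)$ and $u\le v$ on $D$, then $u\le v$ on Ω.*

(3) *If $u,v\in\mathcal S(A)$ and $u=v$ on $D$, then $u=v$ on Ω.*

**Proof.** Monotonicity of $\mathrm I_D$ shows that (1) implies (2), and (2) clearly implies (3). If $u\in\mathcal S(A)$, then $\mathrm I_D(u)$ belongs to $\mathcal S(D)\subset\mathcal S(A)$ and agrees with $u$ on $D$. So (3) implies (1). □

For $w\in\mathcal W$ define

$$d(x,y)=\sup_{v\in\mathcal W}\big(v(x)-v(y)\big),\qquad \rho_w(x,y)=d(x,y)+w(y)-w(x)\in[0,\infty],$$

and put $\lambda(x,y)=d(x,y)+d(y,x)$. Every $u\in\mathcal S^-$ satisfies

$$u(x)\le d(x,y)+u(y). \tag{2.2}$$

Also $d(\cdot,y)=\mathrm I_{\{y\}}(0)\in\mathcal S(A)$ for $y\in A$.

**Lemma 2.2.** *A set $D\subset\Omega$ is a uniqueness set for $A$ if and only if*

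$$\inf_{z\in D}\rho_w(z,y)=0\quad\text{for all }y\in A,\ w\in\mathcal W. \tag{2.3}$$

**Proof.** Suppose that $\rho_w(\cdot,y)\ge\varepsilon>0$ on $D$, with $y\in A$. Then $w-w(y)+\varepsilon\le d(\cdot,y)$ holds on $D$ and fails at $y$. So (2.1) is false.

Conversely, assume (2.3), and let $w\le u$ on $D$ with $u\in\mathcal S(A)$. By (2.2), $w(y)-u(y)\le\rho_w(z,y)$ for $y\in A$ and $z\in D$. Thus $w\le u$ on $A$, and so $w\le \mathrm I_A(u)=u$ on Ω. □

We now construct the space in which density is measured. Give $[-\infty,\infty]^{\mathcal S^-}$ the pointwise order and the product topology, which is compact. Let $\mathcal E$ be the subspace of those $e$ such that $e(w)<\infty$ for every $w\in\mathcal W$ and $e(w)>-\infty$ for some $w\in\mathcal W$. Let $\mathcal P$ be the quotient of $\mathcal E$ by the addition of real constants. The quotient map is open.

A point $x\in\Omega$ defines $e_x\in\mathcal E$ by $e_x(u)=u(x)$. We write $[x]$ for the image of $e_x$ in $\mathcal P$, and $\widehat B=\{[x]:x\in B\}$. We have $[x]=[y]$ exactly when $w(x)-w(y)$ is independent of $w\in\mathcal W$, that is, when $\lambda(x,y)=0$. So we also regard $[x]$ as an equivalence class in Ω.

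Let $E(B)$ be the closure in $\mathcal E$ of $\{e_x+r:x\in B,\ r\in\mathbb R\}$. Since the quotient map is open, $E(B)$ is the preimage of $\operatorname{Cl}\widehat B$, the closure of $\widehat B$ in $\mathcal P$.

**Proposition 2.3.** *The space $\mathcal P$ is Hausdorff. Moreover, $[y]\in\operatorname{Cl}\widehat D$ if and only if*

$$\inf_{z\in D}\ \max_{1\le i\le k}\rho_{w_i}(z,y)=0\quad\text{for every finite set }\{w_1,\dots,w_k\}\subset\mathcal W. \tag{2.4}$$

**Proof.** For the first claim it suffices to show that the equivalence relation is closed in $\mathcal E\times\mathcal E$. Let $e_\alpha\to e$ and $e_\alpha+r_\alpha\to e'$ in $\mathcal E$. Along a subnet, $r_\alpha\to r\in[-\infty,\infty]$. If $r=\infty$, then $e'(w)=\infty$ for any $w\in\mathcal W$ with $e(w)$ finite, which is impossible. By symmetry $r\ne-\infty$. Hence $e'=e+r$.

Suppose that $e_{z_\alpha}+r_\alpha\to e_y$ with $z_\alpha\in D$. Evaluating at $d(\cdot,y)$ and at $w$ gives $\rho_w(z_\alpha,y)\to0$ for every $w\in\mathcal W$. This proves (2.4).

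Conversely, (2.4) provides a net $z_\alpha\in D$ with $d(z_\alpha,y)<\infty$ and $w(z_\alpha)-d(z_\alpha,y)\to w(y)$ for every $w\in\mathcal W$. Let $u\in\mathcal S^-$. Since $u$ is a supremum of members of $\mathcal W$, the lower limit of $u(z_\alpha)-d(z_\alpha,y)$ is at least $u(y)$. By (2.2), each term is at most $u(y)$. Thus $e_{z_\alpha}-d(z_\alpha,y)\to e_y$. □

We call $e\in E(A)$ *extreme* if there is $w\in\mathcal W$, with $e(w)$ finite, such that

$$e'\in E(A),\quad e'\le e,\quad e'(w)=e(w)\quad\Longrightarrow\quad e'=e. \tag{2.5}$$

This property is unaffected by adding a constant to $e$. Let $\partial A\subset\mathcal P$ be the image of the set of extreme elements.

**Theorem 2.4.** *Let $\mathcal W$ be arbitrary. A set $D\subset A$ is a uniqueness set for $A$ if and only if $\partial A\subset\operatorname{Cl}\widehat D$.*

**Proof.** Assume that $\partial A\subset\operatorname{Cl}\widehat D$. Fix $y\in A$ and $w\in\mathcal W$, and put

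$$Q=\{e\in E(A):e\le e_y,\ e(w)=w(y)\}.$$

Any element of the product space with $e\le e_y$ and $e(w)=w(y)$ lies in $\mathcal E$. Therefore $Q$ is closed in the product space, and so it is compact. It contains $e_y$. By compactness every chain in $Q$ has a lower bound in $Q$, and Zorn's lemma gives a minimal element $e$ of $Q$.

This $e$ satisfies (2.5), so $e\in E(D)$. Write $e=\lim(e_{z_\alpha}+r_\alpha)$ with $z_\alpha\in D$. Then

$$w(z_\alpha)+r_\alpha\to w(y),\qquad d(z_\alpha,y)+r_\alpha\to e(d(\cdot,y))\le d(y,y)=0.$$

Hence $\rho_w(z_\alpha,y)\to0$, and $D$ is a uniqueness set by Lemma 2.2.

Conversely, let $D\subset A$ be a uniqueness set. Let $e$ be extreme, take $w$ as in (2.5), and write $e=\lim(e_{y_\alpha}+r_\alpha)$ with $y_\alpha\in A$. For each α and each $\varepsilon>0$, Lemma 2.2 gives $z\in D$ with $\rho_w(z,y_\alpha)<\varepsilon$. Put $e_{\alpha,\varepsilon}=e_z-d(z,y_\alpha)+r_\alpha$. By (2.2) and the choice of $z$,

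$$e_{\alpha,\varepsilon}\le e_{y_\alpha}+r_\alpha,\qquad e_{\alpha,\varepsilon}(w)>w(y_\alpha)+r_\alpha-\varepsilon.$$

Let $e'$ be a cluster point of this net in the product space, as α increases and $\varepsilon\to0$. Then $e'\le e$ and $e'(w)=e(w)$. In particular $e'\in\mathcal E$, so $e'\in E(D)\subset E(A)$. By (2.5), $e=e'\in E(D)$. □

For sets not contained in $A$ we introduce a mixing condition.

**(M)** For any $y\in\Omega$, $w_1,w_2\in\mathcal W$ and $\varepsilon>0$, there are $w\in\mathcal W$ and $\delta>0$ such that, for all $z\in\Omega$, $\rho_w(z,y)<\delta$ implies $\rho_{w_i}(z,y)<\varepsilon$ for $i=1,2$.

**Theorem 2.5.** *The following are equivalent.*

(1) *$\mathcal W$ satisfies* (M).

(2) *For every nonempty $A$, a set $D\subset\Omega$ is a uniqueness set for $A$ if and only if $\widehat A\subset\operatorname{Cl}\widehat D$.*

(3) *There is a topology on Ω such that, for every nonempty $A$, the uniqueness sets for $A$ are the sets whose closure contains $A$.*

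**Proof.** Under (M), induction on $k$ shows that (2.3) is equivalent to the validity of (2.4) for all $y\in A$. So (1) implies (2). Pulling back the topology of $\mathcal P$ to Ω shows that (2) implies (3).

Suppose that (M) fails for some $y,w_1,w_2,\varepsilon$, and put $D_i=\{z:\rho_{w_i}(z,y)\ge\varepsilon\}$. For all $w\in\mathcal W$ and $\delta>0$, the set $\{\rho_w(\cdot,y)<\delta\}$ meets $D_1\cup D_2$. By Lemma 2.2, $D_1\cup D_2$ is a uniqueness set for $\{y\}$, while neither $D_1$ nor $D_2$ is. Closure commutes with finite unions, so (3) fails. □

**Proposition 2.6.** *Condition* (M) *holds if $\mathcal W$ is stable under one of the operations*

$$\min\{w_1,w_2\},\qquad \tfrac12(w_1+w_2),\qquad \kappa^{-1}\log\big(e^{\kappa w_1}+e^{\kappa w_2}\big)\quad(\kappa>0\text{ fixed}).$$

**Proof.** Add constants so that $w_1(y)=w_2(y)=0$, let $w$ be the result of the operation, and put $\rho_i=\rho_{w_i}(\cdot,y)\ge0$. In the three cases, $\rho_w(\cdot,y)$ equals

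$$\max\{\rho_1,\rho_2\},\qquad \tfrac12(\rho_1+\rho_2),\qquad -\kappa^{-1}\log\tfrac12\big(e^{-\kappa\rho_1}+e^{-\kappa\rho_2}\big).$$

Each of these is small only when both $\rho_1$ and $\rho_2$ are small. □

**Corollary 2.7.** *Let $\Gamma=\partial A$, and let $\Gamma_0$ be the set of isolated points of Γ. A set $D\subset A$ is a minimal uniqueness set for $A$ if and only if $\Gamma_0$ is dense in Γ and $z\mapsto[z]$ maps $D$ bijectively onto $\Gamma_0$. In particular, such a set exists if and only if $\Gamma_0$ is dense in Γ and $\Gamma_0\subset\widehat A$.*

*Under* (M), *the same statements hold for arbitrary $D\subset\Omega$, with $\Gamma=\widehat A$.*

**Proof.** In both cases, $D$ is a uniqueness set exactly when $\Gamma\subset\operatorname{Cl}\widehat D$. Let $D$ be minimal and $z\in D$. The open set $U=\mathcal P\setminus\operatorname{Cl}\widehat{D\setminus\{z\}}$ meets Γ. Since points of $\mathcal P$ are closed, $\Gamma\subset(\mathcal P\setminus U)\cup\{[z]\}$. Hence $U\cap\Gamma=\{[z]\}$. Thus $[z]\in\Gamma_0$, and no other point of $D$ has the class $[z]$. So $\widehat D$ is a dense subset of Γ contained in $\Gamma_0$.

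Every dense subset of Γ contains $\Gamma_0$. This gives $\widehat D=\Gamma_0$, and it also proves the converse. □

In the setting of (1.2), $\mathcal W$ is stable under minimum. Moreover $\rho_w(\cdot,y)\le\lambda(\cdot,y)$, with equality for $w=-d(y,\cdot)$. By Proposition 2.3, the topology of $\widehat\Omega$ is then the one defined by λ. Thus Theorem 2.5 and Corollary 2.7 contain [10, Theorem 2.8 and Corollary 2.12].

We turn to the second-order equation

$$F[u]:=F(x,Du,D^2u)=0\quad\text{in }\Omega=\mathbb T^n, \tag{2.6}$$

where $F(x,p,X)$ is continuous, and nonincreasing in the symmetric matrix $X$. Functions on $\mathbb T^n$ are identified with periodic functions on $\mathbb R^n$, and differential inequalities are meant in the viscosity sense. Subsolutions are continuous. Supersolutions are lower semicontinuous with values in $(-\infty,\infty]$, and are tested where they are finite. For the rest of this section, $\mathcal W$ is the set of subsolutions of (2.6).

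We recall the theorem on sums [7, Theorem 3.2]. Let $w$ be upper and $v$ lower semicontinuous, and let $w(x)-v(y)-\frac j2|x-y|^2$ have a finite local maximum at $(x,y)$. Put $p=j(x-y)$. Then there are $X,Y$ with $(p,X)\in\overline J^{2,+}w(x)$, $(p,Y)\in\overline J^{2,-}v(y)$ and

$$-3j\begin{pmatrix}I&0\\0&I\end{pmatrix}\le\begin{pmatrix}X&0\\0&-Y\end{pmatrix}\le3j\begin{pmatrix}I&-I\\-I&I\end{pmatrix}. \tag{2.7}$$

Infinite values of $v$ are handled by truncating $v$ from above.

Our standing assumptions are the following.

**(F1)** There is $\kappa>0$ such that $(p,X)\mapsto F(x,p,X-\kappa\,p\otimes p)$ is convex for every $x$.

**(F2)** For each $\varepsilon\in(0,1)$ there are $t\in(1-\varepsilon,1]$ and $\delta>0$ such that

$$F(y,p,Y)\le tF(x,p/t,X/t)+\varepsilon$$

whenever $j\ge1$, $j|x-y|^2\le\delta$, $p=j(x-y)$ and (2.7) holds.

**(F3)** $\mathcal W\ne\emptyset$, and there is no continuous $w$ with $F[w]\le-\varepsilon$ for some $\varepsilon>0$.

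Condition (F1) holds if $F$ is convex in $(p,X)$, because $F$ is nonincreasing in $X$. For (1.3) it only requires $H(x,p)+\kappa\,a(x)p\cdot p$ to be convex in $p$. Condition (F3) says that $0$ is the critical level and is attained. Condition (F2) follows, with $t=1$, from the usual structure condition [7, (3.14)].

Allowing $t<1$ admits unbounded controls. Suppose that

$$F(x,p,X)=\sup_\alpha\big\{-\operatorname{tr}(\sigma_\alpha(x)\sigma_\alpha(x)^TX)-b_\alpha(x)\cdot p-f_\alpha(x)\big\} \tag{2.8}$$

is finite and continuous, and that the $\sigma_\alpha$ and $b_\alpha$ have a common Lipschitz constant. Suppose also that, for a constant $C_0\ge0$ and a modulus ω,

$$0\le f_\alpha(x)+C_0\le\big(1+\omega(|x-y|)\big)\big(f_\alpha(y)+C_0\big). \tag{2.9}$$

If $t(1+\omega(|x-y|))\le1$, then $tf_\alpha(x)-f_\alpha(y)\le(1-t)C_0$, and (2.7) gives

$$F(y,p,Y)-tF(x,p/t,X/t)\le Cj|x-y|^2+(1-t)C_0.$$

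Choosing first $t<1$ close to $1$ and then δ small, we obtain (F2).

**Lemma 2.8.** *Let $w,g\in C(\mathbb T^n)$ satisfy $F[w]\le g$. Then there are $\phi_k\in C^\infty(\mathbb T^n)$ such that $\phi_k\to w$ uniformly and $F[\phi_k]\le g+1/k$.*

**Proof.** Fix $\varepsilon\in(0,1)$ and take $t,\delta$ from (F2). Below, $C$ depends only on $\|w\|_\infty$ and $\|g\|_\infty$. Put

$$W(y)=\max_{x\in\mathbb R^n}\Big(tw(x)-\frac j2|x-y|^2\Big).$$

By uniform continuity we can fix $j\ge1$ so large that $|W-w|\le C\varepsilon$, and that every maximizer $x$ satisfies $j|x-y|^2\le\delta$ and $|g(x)-g(y)|\le\varepsilon$. The function $W$ is periodic, Lipschitz and semiconvex, so it is twice differentiable almost everywhere.

Let $y$ be a point of twice differentiability, $x$ a maximizer, and $Z>D^2W(y)$. Let ψ be the quadratic polynomial with Hessian $Z$ that touches $W$ from above at $y$. Then $tw(x')-\psi(y')-\frac j2|x'-y'|^2$ has a local maximum at $(x,y)$. The theorem on sums gives $X,Y$ satisfying (2.7) with

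$$p=j(x-y)=DW(y),\qquad Y\le Z,\qquad F(x,p/t,X/t)\le g(x).$$

By (F2), $F(y,p,Y)\le g(y)+C\varepsilon$. Here $|p|\le\sqrt{j\delta}$ and $\|Y\|\le3j$. Since $F$ is uniformly continuous on bounded sets, there is $r>0$, independent of $y$ and $Z$, such that $F(z,p,Z)\le F(z,p,Y)\le g(z)+C\varepsilon$ for $|z-y|\le r$. Letting $Z\to D^2W(y)$, we get

$$F\big(z,DW(y),D^2W(y)\big)\le g(z)+C\varepsilon\quad\text{for }|z-y|\le r. \tag{2.10}$$

Let $\eta\ge0$ be a mollifier supported in $B(0,r)$, and define φ by $e^{\kappa\phi}=e^{\kappa W}*\eta$. Decreasing $r$, we have $|\phi-w|\le C\varepsilon$. Fix $z$ and consider the probability measure $d\pi=e^{\kappa(W(y)-\phi(z))}\eta(z-y)\,dy$. The function $e^{\kappa W}$ is semiconvex, so its distributional Hessian dominates its pointwise Hessian, and the latter is locally integrable. Hence, at $z$,

$$D\phi=\int DW\,d\pi,\qquad D^2\phi+\kappa D\phi\otimes D\phi\ge\int\big(D^2W+\kappa DW\otimes DW\big)\,d\pi.$$

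Monotonicity in $X$, Jensen's inequality for the function in (F1), and (2.10) now give $F[\phi](z)\le g(z)+C\varepsilon$. □

**Lemma 2.9.** (i) *Let $F[w]\le g$ and $F[v]\ge0$, with $w,g$ continuous and $v\not\equiv\infty$. Then $g\ge0$ at some maximum point of $w-v$.*

(ii) *Let $F[w_i]\le g_i$, with $w_i,g_i$ continuous. Define $w$ and $g$ by*

$$e^{\kappa w}=\sum_ie^{\kappa w_i},\qquad e^{\kappa w}g=\sum_ie^{\kappa w_i}g_i,$$

*where the sums are finite or uniformly convergent. Then $F[w]\le g$.*

**Proof.** (i) Take $\phi_k$ from Lemma 2.8 and a maximum point $x_k$ of $\phi_k-v$. Then $0\le F[\phi_k](x_k)\le g(x_k)+1/k$. By upper semicontinuity, any cluster point of $(x_k)$ maximizes $w-v$.

(ii) By Lemma 2.8 and the stability of viscosity subsolutions, we may assume that the sums are finite and the $w_i$ are smooth. The weights $\pi_i=e^{\kappa(w_i-w)}$ sum to $1$, and

$$Dw=\sum_i\pi_iDw_i,\qquad D^2w+\kappa Dw\otimes Dw=\sum_i\pi_i\big(D^2w_i+\kappa Dw_i\otimes Dw_i\big).$$

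By (F1), $F[w]\le\sum_i\pi_iF[w_i]\le g$. □

We define the *Aubry set* $\mathcal A$ as the set of points $y$ such that $g(y)=0$ whenever $w,g\in C(\mathbb T^n)$ and $F[w]\le g\le0$. It is closed.

**Proposition 2.10.** *The set $\mathcal A$ is nonempty. There are $w_*,g_*\in C(\mathbb T^n)$ with $F[w_*]\le g_*\le0$ and $\{g_*=0\}=\mathcal A$, such that $\rho:=\rho_{w_*}$ satisfies, for all $y\in\mathbb T^n$ and $D\subset\mathbb T^n$,*

$$\{z:\rho(z,y)=0\}=[y],\qquad\quad [y]\in\operatorname{Cl}\widehat D\iff\inf_{z\in D}\rho(z,y)=0. \tag{2.11}$$

**Proof.** Choose continuous pairs $(w_i,g_i)$, $i\ge1$, with $F[w_i]\le g_i$, $-1\le g_i\le0$ and $\max w_i=0$. By separability and the Lindelöf property, we can arrange that the $w_i$ are uniformly dense in $\{w\in\mathcal W:\max w=0\}$ and that the sets $\{g_i<0\}$ cover $\mathbb T^n\setminus\mathcal A$. Put

$$e^{\kappa w_*}=\sum_i2^{-i}e^{\kappa w_i},\qquad \pi_i=2^{-i}e^{\kappa(w_i-w_*)},\qquad g_*=\sum_i\pi_ig_i.$$

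Then $\{g_*=0\}=\mathcal A$, and $F[w_*]\le g_*$ by Lemma 2.9 (ii). By (F3), $\mathcal A\neq\emptyset$.

The numbers $\pi_i(y)$ are positive and sum to $1$, and

$$e^{-\kappa\rho(z,y)}=\sum_i\pi_i(y)\,e^{-\kappa\rho_{w_i}(z,y)}.$$

Thus $\rho(z_k,y)\to0$ implies $\rho_{w_i}(z_k,y)\to0$ for every $i$. By density, it implies $\rho_w(z_k,y)\to0$ for every $w\in\mathcal W$. In particular, $\rho(z,y)=0$ exactly when $w(z)-w(y)=d(z,y)$ for all $w\in\mathcal W$, that is, when $z\in[y]$. The second part of (2.11) follows from Proposition 2.3. □

By a *generalized solution* of (2.6) we mean a supersolution that belongs to $\mathcal S^-$. Every continuous viscosity solution is one, and so is the constant $+\infty$.

**Proposition 2.11.** *The set of generalized solutions is $\mathcal S(\mathcal A)$.*

**Proof.** Let $u\not\equiv\infty$ be a generalized solution, and let $w\in\mathcal W$ satisfy $w\le u$ on $\mathcal A$. Define $w_\varepsilon$ by $e^{\kappa w_\varepsilon}=e^{\kappa w}+\varepsilon e^{\kappa w_*}$. By Lemma 2.9 (ii), $F[w_\varepsilon]\le\varepsilon e^{\kappa(w_*-w_\varepsilon)}g_*$. By Lemma 2.9 (i), $w_\varepsilon-u$ attains its maximum at a point of $\mathcal A$. Letting $\varepsilon\to0$ gives $w\le u$ everywhere. Hence $u\in\mathcal S(\mathcal A)$.

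Conversely, let $u\in\mathcal S(\mathcal A)$. It is lower semicontinuous. Suppose that it is not a supersolution. Then there are a ball $B$ centered at a point $x_0$ and a smooth φ such that

$$\phi(x_0)=u(x_0),\qquad \phi<u\ \text{ on }\overline B\setminus\{x_0\},\qquad F[\phi]<0\ \text{ on }\overline B.$$

If $x_0\notin\mathcal A$, we take $B$ disjoint from $\mathcal A$. Since the sphere bounding $B$ is compact and $\mathcal W$ is stable under maximum, there are $w\in\mathcal W$ and $\delta>0$ such that $w\le u$ everywhere and $w>\phi+\delta$ on that sphere.

Let $\tilde w=\max\{w,\phi+\delta\}$ in $B$ and $\tilde w=w$ elsewhere. Then $\tilde w\in\mathcal W$, and $\tilde w=\phi+\delta$ near $x_0$. So $F[\tilde w]\le g\le0$ for a continuous $g$ with $g(x_0)<0$, and therefore $x_0\notin\mathcal A$. But then $\tilde w=w\le u$ on $\mathcal A$, whence $\tilde w\le \mathrm I_{\mathcal A}(u)=u$. This is false at $x_0$. □

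**Theorem 2.12.** *Assume* (F1)–(F3). *For $D\subset\mathbb T^n$ the following are equivalent.*

(1) *Whenever a subsolution $w$ and a generalized solution $u$ of* (2.6) *satisfy $w\le u$ on $D$, they satisfy $w\le u$ on $\mathbb T^n$.*

(2) $\widehat{\mathcal A}\subset\operatorname{Cl}\widehat D$.

(3) $\inf_{z\in D}\big(d(z,y)+w_*(y)-w_*(z)\big)=0$ *for every $y\in\mathcal A$.*

*If $D$ is closed, they hold if and only if $D$ meets $[y]$ for every $y\in\mathcal A$. A minimal set with property* (1) *exists if and only if the isolated points of $\widehat{\mathcal A}$ are dense in $\widehat{\mathcal A}$.*

**Proof.** By Proposition 2.11, (1) says that $D$ is a uniqueness set for $\mathcal A$. Lemma 2.9 (ii) and Proposition 2.6 give (M). Hence Theorem 2.5 and (2.11) give the equivalences, and Corollary 2.7 gives the last assertion. The function $\rho(\cdot,y)$ is lower semicontinuous and has zero set $[y]$, which gives the assertion on closed sets. □

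For convex $F$ the classes in $\widehat{\mathcal A}$ can be described by measures. Let $\mathfrak M$ be the set of Borel probability measures μ on $\mathbb T^n$ such that

$$\int F[\psi]\,d\mu\ge0\quad\text{for all }\psi\in C^2(\mathbb T^n).$$

This set is convex and weakly compact, and we call its elements *projected Mather measures*. For (1.3), Fenchel's inequality shows that it contains the projections of the holonomic measures of zero action, which are the Mather measures of [16, Section 4].

**Theorem 2.13.** *Assume* (F2), (F3) *and that $F$ is convex in $(p,X)$.*

(i) *Every $\mu\in\mathfrak M$ is supported in $\mathcal A$, and every extreme point of $\mathfrak M$ is supported in a single class.*

(ii) *Every class $[y]$ with $y\in\mathcal A$ supports an extreme point of $\mathfrak M$.*

*Consequently, a closed set is a uniqueness set for $\mathcal A$ if and only if it meets every class that supports an extreme point of $\mathfrak M$. Any set containing one point from the support of each extreme point of $\mathfrak M$ is a uniqueness set for $\mathcal A$.*

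**Proof.** (i) Let $\mu\in\mathfrak M$. By Lemma 2.8,

$$\int g\,d\mu\ge0\quad\text{whenever }w,g\in C(\mathbb T^n)\text{ and }F[w]\le g. \tag{2.12}$$

Taking $g=g_*$ gives $\operatorname{supp}\mu\subset\mathcal A$.

Let $w_1,w_2\in\mathcal W$, $\psi\in C^2(\mathbb T^n)$ and $\theta\in(0,1)$. By convexity, $v_\theta=(1-\theta)w_1+\theta\psi$ satisfies $F[v_\theta]\le\theta F[\psi]$. Apply Lemma 2.9 (ii) to $v_\theta$ and $w_2$, use (2.12), divide by θ, and let $\theta\to0$. This gives

$$\int\pi F[\psi]\,d\mu\ge0,\qquad\text{where }\ \pi=\frac{e^{\kappa w_1}}{e^{\kappa w_1}+e^{\kappa w_2}}.$$

By symmetry the same holds with $1-\pi$ in place of π. So the normalizations of $\pi\mu$ and $(1-\pi)\mu$ belong to $\mathfrak M$, and μ is a proper convex combination of them. If μ is extreme, then π, and hence $w_1-w_2$, is constant on $\operatorname{supp}\mu$. As $w_1,w_2$ are arbitrary, $\operatorname{supp}\mu$ lies in one class.

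(ii) The set $K=[y]$ is compact, and the members of $\mathfrak M$ supported in $K$ form a compact face of $\mathfrak M$. By the Krein–Milman theorem it suffices to show that this face is nonempty. Suppose that it is empty.

The integral $\int F[\psi]\,d\mu$ is convex in ψ, and is affine and continuous in μ on the compact convex set of probability measures on $K$. The minimax theorem [8] therefore gives

$$\inf_\psi\max_KF[\psi]=\max_\mu\inf_\psi\int F[\psi]\,d\mu<0.$$

Choose $\psi\in C^2(\mathbb T^n)$ with $F[\psi]<0$ on $K$, and put $e^{\kappa w_\varepsilon}=e^{\kappa w_*}+\varepsilon e^{\kappa\psi}$. By Proposition 2.11, $d(\cdot,y)$ is a supersolution. By Lemma 2.9, there is a maximum point $x_\varepsilon$ of $w_\varepsilon-d(\cdot,y)$ with $F[\psi](x_\varepsilon)\ge0$. Any cluster point of $x_\varepsilon$ as $\varepsilon\to0$ maximizes $w_*-d(\cdot,y)$, and so lies in $K$ by (2.11). This contradicts the choice of ψ.

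The last two assertions now follow from Theorem 2.12. □

Finally we consider (1.3). Assume that $a=\sigma\sigma^T$ with σ Lipschitz, that $H$ is continuous and convex in $p$, and that for some $m>1$ and $C\ge1$,

$$C^{-1}|p|^m-C\le H(x,p)\le C(1+|p|^m),\qquad |H(x,p)-H(y,p)|\le C(1+|p|^m)|x-y|. \tag{2.13}$$

Then (F1) holds. Also, $F$ has the form (2.8) with $\alpha=q\in\mathbb R^n$, $b_q=-q$ and $f_q(x)=\max_p(q\cdot p-H(x,p))$. Put $m'=m/(m-1)$. By (2.13), $f_q\ge c|q|^{m'}-C$ for some $c>0$, and a maximizing $p$ satisfies $|p|^m\le C'(1+|q|^{m'})$. Hence $|f_q(x)-f_q(y)|\le C''(1+|q|^{m'})|x-y|$. This gives (2.9), and so (F2).

By Lemma 2.9 (i), (F3) holds if (1.3) has a continuous solution. This is the usual normalization that the ergodic constant is zero.

**Corollary 2.14.** *Consider* (1.3) *under these hypotheses and* (F3).

(i) *The generalized solutions other than $+\infty$ are exactly the continuous viscosity solutions. A set $D\subset\mathbb T^n$ is a uniqueness set for $\mathcal A$ if and only if $\overline D$ meets $[y]$ for every $y\in\mathcal A$.*

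(ii) *The space $\widehat{\mathcal A}$ is compact and is metrized by λ. For nonempty $D\subset\mathcal A$, the continuous viscosity solutions are determined by their values on $D$ if and only if $\widehat D$ is dense in $(\widehat{\mathcal A},\lambda)$. A minimal such set exists if and only if the isolated points of $(\widehat{\mathcal A},\lambda)$ are dense.*

**Proof.** Let $u\not\equiv\infty$ be a generalized solution, and let $w\in\mathcal W$ satisfy $w\le u$. We claim that

$$w(x)-u(y)\le L|x-y|\quad\text{for all }x,y\in\mathbb R^n, \tag{2.14}$$

where $L$ depends only on σ, $m$ and $C$.

If (2.14) fails, then $w(x)-u(y)-L|x-y|$ has a positive maximum at some $(x,y)$, and $r=|x-y|>0$. Put $j=L/r$. We have $L\tau\le\frac j2\tau^2+\frac12Lr$ for all τ, with equality at $\tau=r$. So $w(x')-u(y')-\frac j2|x'-y'|^2$ is also maximal at $(x,y)$. The theorem on sums gives $p$ with $|p|=L$, and $X,Y$ satisfying (2.7), such that

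$$H(x,p)\le\operatorname{tr}(a(x)X),\qquad H(y,p)\ge\operatorname{tr}(a(y)Y).$$

Put $s=1+C^2r$. By (2.7), with the Frobenius norm,

$$s^2H(x,p)-H(y,p)\le3j\,|s\sigma(x)-\sigma(y)|^2\le C_1Lr,$$

where $C_1$ depends only on σ and $C$. If $L^m\ge C^2$, then by (2.13) the left side is at least

$$2C^2r\,(C^{-1}L^m-C)-C(1+L^m)r=(CL^m-2C^3-C)\,r.$$

Since $m>1$, this is impossible for large $L$, and (2.14) follows.

Taking the supremum over $w$ shows that $u$ is finite and $L$-Lipschitz. As a continuous supremum of subsolutions, it is a subsolution, and hence a viscosity solution.

In particular $d(\cdot,y)$ is $L$-Lipschitz for $y\in\mathcal A$, so $\rho(\cdot,y)$ is continuous. By (2.11), for such $y$,

$$[y]\in\operatorname{Cl}\widehat D\iff\overline D\cap[y]\ne\emptyset. \tag{2.15}$$

Together with Theorem 2.12, this proves (i).

We also have $\lambda(x,y)\le2L|x-y|$ on $\mathcal A\times\mathcal A$. Thus λ is a continuous pseudo metric on the compact set $\mathcal A$. For $D\subset\mathcal A$, the right side of (2.15) is therefore equivalent to $\inf_{z\in D}\lambda(z,y)=0$. So λ metrizes $\widehat{\mathcal A}$, which is compact. The rest of (ii) follows from Proposition 2.1, Theorem 2.12 and Corollary 2.7. □

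## 3. Examples

The first two examples concern the general formula (1.1), and the last two concern equations.

**Example 3.1.** Let $\Omega=A$ be the tree of finite binary words. Let $\mathcal W$ consist of the functions $\chi_\gamma+c$, where $\chi_\gamma$ is the indicator function of an infinite branch γ starting at the root. Then $d(z,y)=0$ if $y$ is a prefix of $z$, and $d(z,y)=1$ otherwise.

For $y\in\gamma$, the integer $\rho_{\chi_\gamma}(z,y)$ vanishes exactly when $z\in\gamma$ and $z$ extends $y$. For $y\notin\gamma$, it vanishes whenever $z$ extends $y$. By Lemma 2.2, $D$ is a uniqueness set if and only if it meets every branch infinitely often. So there is no minimal uniqueness set, although $d$ is finite and $\lambda\ge1$ off the diagonal. Both conclusions of [10] fail for this family, while Theorem 2.4 applies.

The restriction $D\subset A$ in Theorem 2.4 cannot be removed. Let $\Omega=\{y,z_1,z_2\}$ and $A=\{y\}$, and let $\mathcal W$ consist of the functions $\chi_{\{y,z_i\}}+c$, $i=1,2$. Then $\partial A=\{[y]\}$, and the three classes are distinct. Yet Lemma 2.2 shows that both $\{y\}$ and $\{z_1,z_2\}$ are minimal uniqueness sets.

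**Example 3.2.** The freedom to choose $\mathcal W$ also gives information in the setting of [10]. Let $d$ be a real-valued quasi-pseudo metric, and let $\mathcal W$ be the set of real-valued functions of the form (1.2). For arbitrary $D\subset\Omega$, these functions are determined by their values on $D$ if and only if

$$\inf_{z\in D}\ \sup_{b\in A}\big(d(z,y)+d(y,b)-d(z,b)\big)=0\quad\text{for all }y\in A.$$

Indeed, $\mathcal W$ is stable under minimum, so determination by values on $D$ is equivalent to (2.1) for $w,u\in\mathcal W$. We have $\mathcal W\subset\mathcal S(A)$. For $y\in A$, the function $d(\cdot,y)$ of Section 2 is the given one and belongs to $\mathcal W$. The proof of Lemma 2.2 therefore shows that the property is equivalent to (2.3). Finally, $\inf_{b\in A}(d(\cdot,b)-d(y,b))$ is the smallest member of $\mathcal W$ vanishing at $y$, so it maximizes $\rho_w(z,y)$ for all $z$ at once.

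**Example 3.3.** Let $Z\subset\mathbb T^n$ be nonempty, compact and totally disconnected. Let $a,V\ge0$ be smooth functions, each with zero set $Z$, and consider

$$-a(x)\Delta u+|Du|^2-V(x)=0.$$

Here $\sqrt a$ is Lipschitz. Since $F[0]=-V$, we have $\mathcal A\subset Z$. Let $y\in Z$ and $F[w]\le g$, and let $x_j$ maximize $w(x)-\frac j2|x-y|^2$. Then $j|x_j-y|^2\to0$ and $a(x_j)\le C|x_j-y|^2$, so

$$g(x_j)\ge-nj\,a(x_j)-V(x_j)\to0.$$

Thus (F3) holds and $\mathcal A=Z$.

If ψ is smooth and locally constant near $Z$, then $\varepsilon\psi\in\mathcal W$ for small ε. Such functions separate points, so every class is a single point. By Corollary 2.14, $D$ is a uniqueness set if and only if $Z\subset\overline D$. If $Z$ is a Cantor set, there is no minimal one.

For sets not contained in $\mathcal A$, the λ-criterion of [10] is false here when $n\ge3$. Let $z\notin Z$. Let $\chi\ge0$ be a smooth cutoff, equal to $1$ near $z$ and supported in a small closed ball $B$ disjoint from $Z$. Put $\beta=\min_Ba$ and, for $\eta\in(0,1)$,

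$$s=1+\varepsilon\chi(x)\big(|x-z|^2+\eta\big)^{(2-n)/2},\qquad w=-\beta\log s.$$

The function $(|x-z|^2+\eta)^{(2-n)/2}$ is superharmonic, so $\Delta s\le C\varepsilon$ uniformly in η. Hence, in $B$,

$$-a\Delta w+|Dw|^2=a\beta\frac{\Delta s}{s}-\beta(a-\beta)\frac{|Ds|^2}{s^2}\le C'\varepsilon\le V$$

for a small ε independent of η. So $w\in\mathcal W$, and letting $\eta\to0$ gives $d(y,z)=\infty$ for $y\in Z$. The uniqueness set $\mathbb T^n\setminus Z$ is therefore at infinite λ-distance from $\mathcal A$. This is why Theorem 2.12 uses ρ in place of λ.

**Example 3.4.** Condition (F1) cannot be dropped from Theorem 2.12. On $\mathbb T^2$ consider

$$-\max\{u_{x_1x_1},u_{x_2x_2}\}=0,$$

which satisfies (F2) and (F3). Its supersolutions are superharmonic, and hence constant. Every smooth function of one coordinate is a subsolution, so all classes are single points.

The complement of any small open disc $B(y,r)$ has property (1) of Theorem 2.12. Otherwise, for some subsolution $w$ and small $\varepsilon>0$, the function $w+\varepsilon|x-y|^2$ would have a local maximum in the disc, and the subsolution inequality would give $2\varepsilon\le0$.

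Thus no class is met by all closed sets with property (1), while the empty set does not have that property. No choice of $\mathcal A$ makes the criterion for closed sets in Theorem 2.12 true for this equation.
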